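# Statistical and Computational Limits of Transfer Learning from Many Seemingly Similar Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A source regression function is seemingly similar to a target if their ratio is smoother than the target. The sign of the ratio is not prescribed. We study a target sample of size $N$ together with $m$ such sources, each of size $n\ge4$. The design is uniform on $[0,1]$ and the errors are Gaussian. The target and the ratios have known Hölder exponents $1\le\alpha<\beta$, and the ratios are nondegenerate on average.

We determine the minimax $L_p$ risk up to logarithmic factors, for all these sample sizes and all $1\le p\le\infty$. It contains a new term, the cost of aligning the sources, which has an elbow at $p=4+1/\alpha$. A polynomial-time estimator attains the same formula with the elbow halved. Under a partite planted clique conjecture, its exponent is optimal among polynomial-time estimators when $m$ and $n$ are positive powers of $N$ and $n^{2\alpha+1}\gtrsim N+n\sqrt m$. Under this conjecture, a polynomial statistical–computational gap occurs for some sample sizes exactly when $2+1/(2\alpha)<p<\infty$, although the covariate is scalar and no sparsity is assumed.

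## 1 Introduction

### 1.1 Problem setup

Lin and Li (2023) proposed to transfer information from a source regression function $r^P$ to a target $r^Q$ without requiring the two to be close. Their *seeming similarity* asks that the functions be locally non-orthogonal and that the adjustment function $\xi=r^Q/r^P$ be smoother than $r^Q$. Their source-function weighted transfer learning estimator (sw-TLE) multiplies an estimate of $r^P$ by a local estimate of $\xi$. With several sources, they average the single-source estimators. They give pointwise limit laws but no lower bounds.

Non-orthogonality does not fix a sign, so $-r^Q$ is as good a source as $r^Q$. This matters when the sources are many and small. Pooling them may cancel the signal, and no single source is accurate enough to be used alone. This leads to the following question:

- *How much can any method, and how much can any efficient method, gain from many seemingly similar sources?*

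### 1.2 Our approach and contribution

We answer the question in the model of Section 2.1, where the target is $\alpha$-smooth and the ratios are $\beta$-smooth, with $1\le\alpha<\beta$ known.

*a) The minimax rate.* Theorem 2.1 gives the minimax $L_p$ risk up to logarithms. The sources enter through $mn^2$ as well as through their total size $mn$. For example, when $\alpha=2$ and $n$ is bounded, even $N^{9/5}$ sources, each exactly equal to $\pm r^Q$, do not improve the target-only rate. A large enough number of sources does improve it for every finite $p$, even with $n=4$.

*b) The polynomial-time rate.* Theorem 3.1 gives an efficient estimator whose rate comes from halving one exponent in the minimax formula. Theorem 3.2 shows that this rate cannot be improved by a power of $N$. It assumes a partite planted clique conjecture, polynomially related sample sizes, and $n^{2\alpha+1}\gtrsim N+n\sqrt m$.

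*c) A gap created by the loss.* Under squared-error loss the two rates agree. A stronger loss rewards finding a few scattered bumps that the sources share. Finding them is a sparse principal component problem, although the function class imposes no sparsity.

### 1.3 Review of related work

Multiplicative adjustment goes back to Hjort and Glad (1995). Du et al. (2017) give $L_2$ upper bounds for transfer through transformations, including rescaling. Minimax $L_2$ rates are known for additive drift with one or several sources (Cai and Pu, 2024) and for locally affine transfer from one source (Halconruy et al., 2026). Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) study the cost of not knowing the quality of the sources. In our hard instances, all sources are equally good. To our knowledge, neither the alignment term nor the computational gap has appeared in this literature.

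The closest mechanism appears in Xiang and Zhou (2026). They observe that unknown source signs turn a sparse Gaussian mean problem into sparse PCA, whose hardness was studied by Berthet and Rigollet (2013). Their model is parametric, assumes sparsity and has no target sample. The slow rate for weakly separated symmetric Gaussian mixtures is also known (Wu and Zhou, 2021). Our lower bound uses a localized regression version of that phenomenon.

The target sample is the main obstacle to proving hardness. It can make the signal easy to detect while the signal remains hard to estimate. In related matrix problems, Schramm and Wein (2022) prove low-degree hardness of recovery up to the spectral threshold. Bresler and Jiang (2023) give a reduction for part of that range, using centered random design matrices. We combine centered designs with Gaussianization and cloning (Ma and Wu, 2015; Brennan et al., 2018) and the rotations of Brennan and Bresler (2020). To reach the spectral threshold, we add an alternating removal of posterior means, in the spirit of the iterative conditioning of Bolthausen (2014).

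Our estimators borrow three familiar tools: diagonal thresholding (Johnstone and Lu, 2009), estimation of the shorter singular vector of a rectangular matrix (Cai and Zhang, 2018), and multiscale residual constraints (Nemirovski, 1985).

### 1.4 Article structure

Section 2 presents the model, the estimator and the minimax rate. Section 3 treats polynomial-time estimators, Section 4 gives an example, and Section 5 concludes. All proofs are in the Supplement Material.

## 2 Methodology for many seemingly similar sources

### 2.1 Models

We observe
$$
\begin{aligned}
(\text{P}_j\text{-model})\quad &Y_{ij}^P=r_j^P(X_{ij}^P)+\varepsilon_{ij}^P, && i\le n,\ j\le m,\\
(\text{Q-model})\quad &Y_i^Q=r^Q(X_i^Q)+\varepsilon_i^Q, && i\le N,
\end{aligned}
$$
where $n\ge4$. The covariates are uniform on $[0,1]$, the errors are $N(0,1)$, and all are independent. Write $f=r^Q$.

The norm $\|h\|_{C^s}$ is the maximum of the sup norms of $h,\dots,h^{(\lceil s\rceil-1)}$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the last derivative. Fix known constants $1\le\alpha<\beta$ and $L\ge2$. Let $\mathcal F$ be the class of models satisfying the following conditions.

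- **C1.** $r_j^P=a_jf$, where $\|f\|_{C^\alpha}\le L$ and $\|a_j\|_{C^\beta}\le L$ for all $j$.
- **C2.** $m^{-1}\sum_j a_j(x)^2\ge L^{-2}$ for all $x$.

In the notation of Lin and Li, $a_j=1/\xi_j$. The conditions on the $a_j$ hold, for a suitable $L$, whenever the adjustment functions are uniformly $\beta$-smooth and bounded away from zero. Condition C2 also lets individual ratios vanish or change sign.

We impose no lower bound on $|r_j^P|$. Lin and Li suggest removing zeros by adding a constant to the source, but this generally destroys the extra smoothness of the ratio.

Put $\bar N=N+mn$ and $\lambda=\log\bar N$. The symbol $\lesssim$ hides a constant depending on $(\alpha,\beta,L)$, and $\lessapprox$ hides a factor $C\lambda^C$. Define
$$
q=4+\frac1\alpha,\qquad t_0=(mn^2)^{-\frac{\alpha}{4\alpha+1}},\qquad t_1=(N+n\sqrt m)^{-\frac{\alpha}{2\alpha+1}}.
$$
For $\nu\in\{q,q/2\}$, the *alignment term* is
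$$
\Psi_p(\nu)=\sup_{0<t\le t_1}t\min\{1,(t_0/t)^{\nu/p}\}
=t_1\min\{1,t_0/t_1\}^{\min(1,\nu/p)}.
$$
The full rate is
$$
\mathcal R_p(\nu)=N^{-\frac{\beta}{2\beta+1}}+N^{-\frac{\alpha+1/p}{2\alpha+1}}+(N+mn)^{-\frac{\alpha}{2\alpha+1}}+\Psi_p(\nu).\tag{2.1}
$$

### 2.2 The method

We first combine the sources into one function and then adjust that function to the target. The estimator has an *exhaustive* version, for which $\nu=q$, and a *fast* version, for which $\nu=q/2$. The tuning constant $C_0$ is large. The tuning quantities $\Lambda_0,\Lambda_1,\Lambda_2$ have the form $C\lambda^C$ and are chosen large, in that order.

Cut $[0,1]$ into intervals $I$ of a small constant dyadic length $\ell$, and treat each $I$ separately. Let $d=\lceil\beta\rceil$. For dyadic $D\ge1/\ell$, let $V_D\subset L_2(I)$ be the piecewise polynomials of degree at most $d$ on cells of length $1/D$. Let $P_D$ be the orthogonal projection onto $V_D$. For a set $S$ of cells, let $P_S$ project onto the subspace $V_S$ supported on $S$.

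#### 2.2.1 Aligning the sources

Split each source sample into four parts of size $\lfloor n/4\rfloor$. Define $\hat G_1,\dots,\hat G_4:V_D\to\mathbb R^m$ by letting $(\hat G_iv)_j$ be the average of $Yv(X)$ over part $i$ of source $j$. Set
$$
D_0=(n\sqrt m)^{\frac1{2\alpha+1}},\qquad D_1=\min\{(mn^2)^{\frac1{4\alpha+1}},(mn)^{\frac1{2\alpha+1}}\},\qquad k_D=\Big\lceil \frac{D^{4\alpha+2}}{mn^2}\Big\rceil .
$$
Let $D$ range over the dyadic numbers in $(D_0/2,D_1]$. Then $k_D\le\min(D,m)$, and $k_D=1$ for the smallest $D$.

The exhaustive version examines the pairs $(D,k)=(D,k_D)$. The fast version examines the pairs $(D,D)$, together with $(D,1)$ for the smallest $D$. For each pair, compute a statistic $T$ and weights $w\in\mathbb R^m$ as follows.

- If $k\le m$, let $M_S=m^{-1}P_S\hat G_1^\top\hat G_2P_S$, where $S$ ranges over sets of $\min(k,\ell D)$ cells. Put $T=\max_S\|M_S\|$. Let $\hat v$ be a top right singular vector of a maximizer, and put $w=\hat G_3\hat v/(m\sqrt T)$.
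- If $k>m$, so that $k=D$, let $M=m^{-1}\hat G_1\hat G_2^\top$ and $T=\|M\|$. Let $w$ be a top right singular vector of $M$, scaled to have length $m^{-1/2}$.

Accept the pair if
$$T\ge\vartheta^2,\qquad\text{where }\vartheta^2=\Lambda_0\sqrt{k/m}\,/\,n.$$
The output of an accepted pair is $\tilde g=\hat G_4^\top w$. Take an accepted pair with the largest $D$, and put
$$\hat g=\tilde g\,1\{|\tilde g|>2\Lambda_1D^{-\alpha}\}.$$
If no pair is accepted, or if $D_0<2/\ell$, put $\hat g=0$.

#### 2.2.2 Adjusting to the target

Let $\mathcal B^s$ be the set of functions $h$ on $I$ with $\|h\|_\infty\le C_0$ and $\|h-P_Dh\|_\infty\le C_0D^{-s}$ for all dyadic $D\ge1/\ell$. We use two families of test functions $\chi$:

- the Legendre polynomials of degree at most $2d$, with sup norm one, on dyadic intervals $J\subset I$ of length at least $1/N$;
- the source-weighted functions $\operatorname{sgn}(\hat g)1\{|\hat g|>\gamma\}1_J$, for dyadic $\gamma\in[1/N,N]$ and intervals $J\subset I$ with endpoints in $N^{-1}\mathbb Z$.

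Put $\omega(t)=\Lambda_2(t_0/t)^\nu1\{t\le\Lambda_2D_0^{-\alpha}\}$, and fix a dyadic $D_2\asymp\bar N^2$. Find $\hat f\in\mathcal B^\alpha\cap V_{D_2}$ and $\hat\xi\in\mathcal B^\beta\cap V_{D_2}$ such that
$$
\Big|\int\chi\hat f-\frac1N\sum_iY_i^Q\chi(X_i^Q)\Big|\le C_0\lambda\Big(\sqrt{\frac{|\{\chi\ne0\}|}{N}}+\frac1N\Big)\quad\text{for all }\chi,\tag{2.2}
$$
$$
\int_I(|\hat f-\hat\xi\hat g|-2t)_+\le t\,\omega(t)\quad\text{for all dyadic }t\in[\Lambda_2D_1^{-\alpha},1].\tag{2.3}
$$
This is a convex feasibility problem. If no solution is found, put $\hat f=0$. Like the sw-TLE, $\hat f$ is approximately an estimated source times a smooth adjustment.

**Theorem 2.1.** *Under C1 and C2, for all $N,m\ge1$, $n\ge4$ and $1\le p\le\infty$,*
$$
\mathcal R_p(q)\lesssim\inf_{\hat f}\sup_{\mathcal F}\mathbb E\|\hat f-f\|_p\lessapprox\mathcal R_p(q).
$$
*The exhaustive estimator attains the upper bound for all $p$ simultaneously. The last three terms of (2.1) remain lower bounds when every source is known to equal $f$ or $-f$.*

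**Remark 2.1.** The first term of (2.1) is the cost of estimating a smooth adjustment. The second is the cost of orienting a single narrow bump with the target data. The third is the pooled-sample rate.

The fourth term is due to the unknown signs. If it is known that all $a_j\ge1/L$, one may use $w_j=1/m$ at the single resolution $D_1\asymp(mn)^{1/(2\alpha+1)}$, with $\omega=0$. The same proof then gives the upper bound without $\Psi_p$.

**Corollary 2.2.** *Under the conditions of Theorem 2.1, the minimax $L_2$ risk is, up to logarithmic factors,*
$$
N^{-\frac{\beta}{2\beta+1}}+\min\Big\{N^{-\frac{\alpha}{2\alpha+1}},\ (mn)^{-\frac{\alpha}{2\alpha+1}}+(mn^2)^{-\frac{\alpha}{4\alpha+1}}\Big\}.
$$
*If $mn^2\lesssim N^{(4\alpha+1)/(2\alpha+1)}$, then for every $p$ the minimax risk is at least a constant times the target-only rate $N^{-\alpha/(2\alpha+1)}$.*

**Remark 2.2.** These are worst-case statements. The targets that make alignment difficult have small amplitude. The results therefore concern a different regime from the fixed-function asymptotics of Lin and Li.

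## 3 Extension to polynomial-time estimators

An estimator runs in polynomial time if each value $\hat f(x)$ can be computed, possibly with randomization, in time polynomial in $\bar N$. As usual, we idealize real arithmetic and Gaussian sampling; see Ma and Wu (2015) on discretization.

**Theorem 3.1.** *Under the conditions of Theorem 2.1, the fast estimator runs in polynomial time and satisfies, for all $1\le p\le\infty$,*
$$\sup_{\mathcal F}\mathbb E\|\hat f-f\|_p\lessapprox\mathcal R_p(q/2).$$

The converse uses the following conjecture.

- **PC.** Fix integers $s_1,s_2\ge1$ and $\zeta>0$. For $K\to\infty$, put $K_i=K^{s_i}$ and $B_i=\lceil K^{1+\zeta}\rceil^{s_i}$. A binary matrix has $K_1$ blocks of $B_1$ rows and $K_2$ blocks of $B_2$ columns. Under the null, its entries are independent fair bits. Under the alternative, one row or column is chosen uniformly and independently from each block, and the chosen submatrix is overwritten with ones. Then no randomized polynomial-time test has both error probabilities tending to zero.

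PC follows from the partite planted clique conjectures for graphs and hypergraphs of Brennan and Bresler (2020, Conjecture 2.3). These concern a random $s$-uniform hypergraph of density $1/2$ whose vertices are divided into equal parts. They assert that a planted clique with one vertex in each part cannot be detected in polynomial time if its size is of smaller order than the square root of the number of vertices.

To see the implication, take $s=s_1+s_2$ groups of $K$ parts, each part of size $\lceil K^{1+\zeta}\rceil$. Keep the hyperedges with one vertex in each group. Index rows by the first $s_1$ vertices and columns by the others, and permute at random within blocks.

**Theorem 3.2.** *Assume PC. Let $m$ and $n$ be fixed positive powers of $N$, rounded up, with $N+n\sqrt m=O(n^{2\alpha+1})$. Let $1\le p\le\infty$ and $\epsilon>0$. Then no polynomial-time estimator satisfies*
$$\sup_{\mathcal F}\mathbb E\|\hat f-f\|_p=O\big(N^{-\epsilon}\mathcal R_p(q/2)\big)\quad\text{as }N\to\infty.$$

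**Corollary 3.3.** *Assume PC, and fix $1\le\alpha<\beta$ and $L\geq 2$. The best polynomial-time exponent differs from the minimax exponent, for some choice of $m$ and $n$ as positive powers of $N$, if and only if*
$$2+\frac1{2\alpha}<p<\infty.$$

## 4 A numerical example

Take $\alpha=2$, $\beta=4$, $m=N$ and $n=\lceil\sqrt N\rceil$. The table gives the exponent $e$ in the rate $N^{-e}$, computed from the theorems above.

| Estimator | $p=2$ | $p=3$ | $p=4$ | $p=8$ | $p=\infty$ |
|---|---|---|---|---|---|
| Target data only | $2/5$ | $2/5$ | $2/5$ | $2/5$ | $2/5$ |
| Best polynomial-time, under PC | $4/9$ | $13/30$ | $17/40$ | $33/80$ | $2/5$ |
| Minimax | $4/9$ | $4/9$ | $4/9$ | $17/40$ | $2/5$ |

In this example, for every finite $p\ge9/2$, efficient methods obtain exactly half of the possible gain in the exponent.

## 5 Conclusions and future works

Because seeming similarity leaves the signs free, many small sources can be worth much less than their total size suggests. We have determined their minimax value up to logarithms. Under the assumptions of Theorem 3.2, we have also determined the exponent available to efficient methods.

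Several questions remain. We have not optimized the logarithms, adapted to $(\alpha,\beta,L)$, or treated unknown design densities. We have also not proved that the fast estimator is optimal among efficient methods when $n^{2\alpha+1}\ll N+n\sqrt m$. In that range each source misses most of the relevant cells, and our reduction loses signal.

# Supplement Material

## S.1 Notation and standard tools

We write $|\cdot|$ for the Euclidean norm of a vector or the measure of a set, and $\|\cdot\|_J$ for the sup norm on $J$. We use the following standard facts.

*Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\{\pm1\}^k$ are within total variation $1/2$ whenever their indices differ in one coordinate. Then every estimator of the index has maximal expected Hamming error at least $k/4$.

*Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R$. Suppose that $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\sigma^2$. Then
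$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2\sigma^2+2Rx/3)\}.$$

*Polynomials.* For $s\le\beta$, we have $\|h-P_Dh\|_\infty\lesssim\|h\|_{C^s}D^{-s}$. For $v\in V_D$, we have $\|v\|_\infty\lesssim\sqrt D\max_\phi|\langle v,\phi\rangle|$, where $\phi$ runs over the cellwise orthonormal Legendre basis. Polynomials of degree at most $d$ satisfy $\|\pi_1\pi_2\|_J\gtrsim\|\pi_1\|_J\|\pi_2\|_J$, by scaling and compactness.

*Bumps.* Fix a smooth function $0\le\psi\le1$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Put $\psi_l(x)=\psi(Dx-l+1)$. If all $|\sigma_l|\le1$, then $\|\sum_l\sigma_l\psi_l\|_{C^s}\lesssim D^s$.

## S.2 Lemmas for the upper bounds

The estimator is bounded, so we may assume that $N$ is large. In this section, "with high probability" means with probability $1-O(\bar N^{-2})$.

**Lemma S.1.** *Fix an examined pair $(D,k)$. Let $s=\max_S\|P_Sf\|_2$, where $S$ ranges over sets of $\min(k,\ell D)$ cells. With high probability, the following statements hold.*

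*(i) If the pair is rejected, then $s\lesssim\vartheta$.*

*(ii) If it is accepted, there is a function $b$ on $I$ with $\|b\|_{C^\beta}+\|1/b\|_{C^\beta}\lesssim1$ and $\|\tilde g-bf\|_\infty\le\Lambda_1D^{-\alpha}$.*

*Proof.* Hidden factors in this proof do not depend on $\ell$ or $\Lambda_0$. The definitions and $\alpha\ge1$ give
$$
D^3\le D^{2\alpha+1}\le mn,\qquad \vartheta^2\gtrsim\Lambda_0D^{-2\alpha-1},\qquad \vartheta^2\ge\frac{D^{2\alpha+1}}{mn^2}.\tag{S.1}
$$
In particular, $D>m$ implies $n\ge mD$.

Fix $x_0\in I$. Put $a=(a_j(x_0))_j$ and $\kappa=|a|^2/m\in[L^{-2},L^2]$. Also put $\bar s=s+\vartheta$, $G=\mathbb E\hat G_i$ and $W_i=\hat G_i-G$.

*Step 1: the signal is nearly of rank one.* For a unit vector $v\in V_S$,
$$(Gv)_j=\int a_j(P_Sf)v+\int a_j(f-P_Df)v.$$
The first integral is $a_j(x_0)\langle f,v\rangle+O(\ell s)$. The second is unchanged when a cellwise constant is subtracted from $a_j$, so it is $O(D^{-\alpha-1})$. For $\Lambda_0\ge\ell^{-2}$, (S.1) therefore gives
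$$|Gv-a\langle f,v\rangle|_\infty\lesssim\ell\bar s,\qquad |Gv|_\infty\lesssim\bar s.\tag{S.2}$$

*Step 2: noise bounds.* Replace each source error by $\varepsilon1\{|\varepsilon|\le4\sqrt\lambda\}$. This preserves the means and, with high probability, the data. For fixed $x\in\mathbb R^m$, unit $v\in V_D$ and $z\ge1$, Bernstein's inequality gives
$$|x^\top W_iv|\lessapprox|x|\sqrt{z/n}+|x|_\infty z\sqrt D/n.\tag{S.3}$$
The failure probability is at most $\bar N^{-Cz}$, for any prescribed $C$. Thus (S.3) permits a union bound over $\bar N^{O(z)}$ choices of $(x,v)$. These choices may depend on the other subsamples.

The summands of $W_i$ have norm $\lessapprox\sqrt D/n$, and the two variance parameters are $O(D/n)$ and $O(m/n)$. The matrix Bernstein inequality gives $\|W_i\|\lessapprox\sqrt{(m+D)/n}$. Applied to single rows, it shows that each row has norm $\lessapprox\sqrt{D/n}$.

If $k\le m$, we also have $\max_S\|W_iP_S\|\lessapprox\sqrt{m/n}$. For $D\le m$, this follows from the bound on $\|W_i\|$. For $D>m$, apply (S.3) with $z=m$ to $1/4$-nets of the unit spheres of $\mathbb R^m$ and of all $V_S$, and use $n\ge mD$. Consequently, when $k\le m$, all unit $v\in V_S$ satisfy
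$$|\hat G_iv|\lessapprox\sqrt m\,(\bar s+n^{-1/2}),\qquad|\hat G_iv|_\infty\lessapprox\sqrt D\,(\bar s+n^{-1/2}).\tag{S.4}$$

*Step 3: the test.* Suppose that $k\le m$, and write
$$u^\top(\hat G_1^\top\hat G_2-G^\top G)v=(Gv)^\top W_1u+(\hat G_1u)^\top W_2v.$$
Apply (S.3) with $z=k$ to $1/4$-nets of the unit spheres of all $V_S$. By (S.2), (S.4) and $kD^2\le mn$,
$$\max_S\|M_S-m^{-1}P_SG^\top GP_S\|\lessapprox(\bar s+n^{-1/2})\sqrt{k/(mn)}\lesssim\bar s^2/\sqrt{\Lambda_0}.$$

If instead $k=D>m$, write
$$x^\top(\hat G_1\hat G_2^\top-GG^\top)y=x^\top W_1(G^\top y)+y^\top W_2(\hat G_1^\top x).$$
Apply (S.3) with $z=m$ to a net of the unit sphere of $\mathbb R^m$. Since $n\ge mD$,
$$\|M-m^{-1}GG^\top\|\lessapprox m^{-1}\big(\sqrt m\,\bar s+\sqrt{D/n}\big)\sqrt{m/n}\lesssim\bar s^2/\sqrt{\Lambda_0}.$$

Choose $\Lambda_0$ so that both errors are at most $\ell\bar s^2$. By (S.2), in the respective cases,
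$$\|M_S-\kappa\,P_Sf\otimes P_Sf\|\lesssim\ell\bar s^2,\qquad\|M-m^{-1}s^2aa^\top\|\lesssim\ell\bar s^2.\tag{S.5}$$
Hence $|T-\kappa s^2|\lesssim\ell\bar s^2$. For small $\ell$, this proves (i). It also shows that acceptance implies $s\asymp\bar s\asymp\sqrt T$.

*Step 4: the weights.* Suppose that the pair is accepted. If $k\le m$, (S.5) gives $T\le\kappa s|\langle f,\hat v\rangle|+O(\ell s^2)$, so $|\langle f,\hat v\rangle|\ge s/2$. In this case put $w^0=G\hat v/(m\sqrt T)$. If $k>m$, the same argument gives $|a^\top w|\ge\sqrt\kappa/2$, and we put $w^0=w$.

Using (S.2) in the first case, we have $|w^0|\lesssim m^{-1/2}$ and $|a^\top w^0|\gtrsim1$ in both cases. Thus $b=\sum_jw_j^0a_j$ satisfies $\|b\|_{C^\beta}\lesssim1$ and $|b(x_0)|\gtrsim1$. Its oscillation on $I$ is $O(\ell)$, so $\|1/b\|_{C^\beta}\lesssim1$ on $I$. Moreover, $G^\top w^0=P_D(bf)$, which is within $O(D^{-\alpha})$ of $bf$.

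*Step 5: the output.* Put $\Xi=1+1/(\sqrt n\,\vartheta)$. In both cases, $|w|\lessapprox\Xi/\sqrt m$ and $|w|_\infty\lessapprox\Xi\sqrt D/m$. Applying (S.3) with $z=1$ gives, for every basis function $\phi$,
$$|w^\top W_4\phi|\lessapprox\Xi/\sqrt{mn}.$$
When $k\le m$, (S.2) and (S.3) also give
$$|(w-w^0)^\top G\phi|=\frac{|(G\phi)^\top W_3\hat v|}{m\sqrt T}\lessapprox\frac1{\sqrt{mn}}.$$
Therefore $\|\tilde g-G^\top w^0\|_\infty\lessapprox\Xi\sqrt{D/(mn)}\le2D^{-\alpha}$, by (S.1). This proves (ii). $\square$

**Lemma S.2.** *With probability $1-O(\bar N^{-1})$, there is a function $b$ on $I$ with $\|b\|_{C^\beta}+\|1/b\|_{C^\beta}\lesssim1$ such that $e=f-\hat g/b$ satisfies $|e|\le|f|$ and*
$$\int_I(|e|-t)_+\le t\,\omega(t)\quad\text{for all }t\ge\Lambda_2D_1^{-\alpha}.$$

*Proof.* If $D_0<2/\ell$, then $D_1$ is bounded and the claim is trivial with $b=1$. Otherwise, apply Lemma S.1 to all $O(\lambda)$ pairs.

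If no pair is accepted, take $b=1$, so that $e=f$. If one is accepted, let $\hat D$ be the selected resolution and take its function $b$. Put $\tau=\Lambda_1\hat D^{-\alpha}$. Where $\hat g\ne0$, we have $|\hat g-bf|\le\tau<|bf|$. Elsewhere $|bf|\le3\tau$. Hence $|e|\le|f|$ and $|e|\lessapprox\hat D^{-\alpha}$.

We claim that, for some $\Lambda=C\lambda^C$ and every examined $D$,
$$|\{|e|>\Lambda D^{-\alpha}\}|\lessapprox(t_0D^\alpha)^\nu,\tag{S.6}$$
and that this set is empty for the smallest $D$. If a pair at resolution $D$ is accepted, the set is empty because $\hat D\ge D$. Otherwise we use $|e|\le|f|$ and Lemma S.1(i), as follows.

Rejection of $(D,D)$ gives $\|P_Df\|_2^2\lessapprox\sqrt{D/m}/n$. Since $\|f-P_Df\|_\infty\lesssim D^{-\alpha}$, Chebyshev's inequality bounds the measure in (S.6), up to logarithms, by
$$D^{2\alpha+1/2}/(n\sqrt m)=(t_0D^\alpha)^{q/2}.$$

Rejection of $(D,k_D)$ gives $s^2\lessapprox\sqrt{k_D/m}/n\le k_DD^{-2\alpha-1}$. Thus, on all but at most $k_D-1$ cells, the squared $L_2$ norm of $P_Df$ is $\lessapprox D^{-2\alpha-1}$ and hence $|f|\lessapprox D^{-\alpha}$. The exceptional cells have total length at most $(k_D-1)/D\le(t_0D^\alpha)^q$. For the smallest $D$ there are none, and both versions examine this pair. The claim follows.

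Given $t\ge\Lambda_2D_1^{-\alpha}$, apply the claim to the smallest $D$ with $\Lambda D^{-\alpha}\le t$. For large $\Lambda_2$, this gives $|\{|e|>t\}|\le\omega(t)$. Integrating this tail bound proves the lemma, because $\nu\ge2$. $\square$

For the next lemma, put
$$t_Q=N^{-\frac{\alpha}{2\alpha+1}},\qquad t_\beta=N^{-\frac{\beta}{2\beta+1}},\qquad \varpi(t)=\frac1{Nt^2}\Big(\frac{t_Q}{t}\Big)^{\frac{2\alpha+1}{\beta}}.$$

**Lemma S.3.** *With probability $1-O(\bar N^{-1})$, a solution of (2.2)–(2.3) is found in polynomial time, and $u=\hat f-f$ satisfies $\|u\|_\infty\lessapprox t_Q$ and*
$$|\{|u|>Ct\}|\lessapprox\omega(t)+\varpi(t)+\frac1{Nt^2}$$
*for all dyadic $t$ with $\lambda t_\beta+\Lambda_2D_1^{-\alpha}\le t\le1$.*

*Proof. Step 1: feasibility.* Condition on source data satisfying Lemma S.2, and put $\xi=1/b$. For large $C_0$, Bernstein's inequality shows that, with high probability, $f$ satisfies (2.2) with half the tolerance.

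The function $\hat g$ is bounded, and projection onto $V_{D_2}$ changes $f$ and $\xi$ by $O(\bar N^{-2})$. So the feasible set contains a ball of radius $\bar N^{-C}$ around $(P_{D_2}f,P_{D_2}\xi)$. The set is bounded and is defined by polynomially many explicit convex constraints. The ellipsoid method therefore finds a feasible point in polynomial time.

For any feasible point,
$$\Big|\int\chi u\Big|\lesssim\lambda\Big(\sqrt{|\{\chi\ne0\}|/N}+1/N\Big).\tag{S.7}$$
For the source-weighted tests, (S.7) extends to arbitrary intervals $J$, because rounding the endpoints inward changes the integral by $O(1/N)$.

Let $\Pi_J$ project onto polynomials of degree at most $2d$ on $J$. For dyadic $J$ with $|J|\ge1/N$, (S.7) gives
$$\|\Pi_Ju\|_J\lesssim\lambda(N|J|)^{-1/2}.\tag{S.8}$$
We also have $\|u-\Pi_Ju\|_J\lesssim|J|^\alpha$. Taking $|J|\asymp N^{-1/(2\alpha+1)}$ proves the sup norm bound.

Now put $g=bf$, $\eta=\hat\xi-\xi$ and $E=|e|+|\hat f-\hat\xi\hat g|$. Then
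$$|u-\eta\hat g|\le E,\qquad |u-\eta g|+|g-\hat g|\lesssim E,\qquad\int(E-3t)_+\le2t\,\omega(t).\tag{S.9}$$
Fix $t$, and partition $I$ into dyadic intervals of a common length $H\in[\lambda^2/(Nt^2),2\lambda^2/(Nt^2))$. Then $H\ge1/N$ and $H^\beta\lesssim t$.

Discard the set $\{E>4t\}$ and all intervals on which the average of $E$ exceeds $4t$. By (S.9), the discarded set has measure at most $4\omega(t)$.

*Step 2: intervals where the source is large.* Let $J$ be a remaining interval with $\|g\|_J\ge C_1H^\alpha$, where $C_1$ is large. Approximate $\eta$ and $g$ on $J$ by polynomials $\pi_\eta$ and $\pi_g$ of degree at most $d$. Then
$$\|\eta g-\pi_\eta\pi_g\|_J\lesssim H^\beta+H^\alpha\|\pi_\eta\|_J\lesssim H^\beta+C_1^{-1}\|\pi_\eta\pi_g\|_J.$$
The projection $\Pi_J$ is bounded in sup norm and fixes $\pi_\eta\pi_g$. For large $C_1$ the last term can therefore be absorbed, and (S.8) and (S.9) give
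$$\|\eta g\|_J\lesssim\|\Pi_J(\eta g)\|_J+H^\beta\lesssim t+H^{-1}\int_JE\lesssim t.$$
Thus $|u|\lesssim t$ at all remaining points of $J$.

*Step 3: intervals where the source is small.* For large $C$, every remaining point with $|u|>Ct$ therefore satisfies $|\hat g|\lesssim H^\alpha+t$ and $|\eta\hat g|>(C-4)t$. Since $\eta$ is bounded, such a point belongs to
$$\{|\hat g|>\gamma,\ |\eta|>A\},\qquad A=16t/\gamma,$$
for some dyadic $\gamma$ with $t\le\gamma\lesssim H^\alpha+t$.

Fix $\gamma$. Partition $I$ into $O(1+A^{-1/\beta})$ dyadic intervals on each of which $\eta$ is within $A/4$ of a polynomial of degree at most $d$. The sets where these polynomials exceed $A/2$ in absolute value form $O(1+A^{-1/\beta})$ disjoint intervals $J$. These intervals cover $\{|\eta|>A\}$. On each of them, $\eta$ has a single sign and $|\eta|\ge4t/\gamma$.

Let $F=J\cap\{|\hat g|>\gamma\}$ and $\chi=\operatorname{sgn}(\hat g)1_F$. By (S.7) and (S.9),
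$$4t|F|\le\Big|\int\chi\eta\hat g\Big|\le C'\lambda\Big(\sqrt{\frac{|F|}{N}}+\frac1N\Big)+3t|F|+\int_F(E-3t)_+.$$
Hence $|F|\lessapprox(Nt^2)^{-1}+t^{-1}\int_F(E-3t)_+$. Sum this bound over $J$ and over the $O(\lambda)$ values of $\gamma$. Since $A^{-1}\lessapprox1+(t_Q/t)^{2\alpha+1}$, the lemma follows. $\square$

## S.3 Proofs of the risk bounds

*Proof of Theorem 3.1 and of the upper bound in Theorem 2.1.* The exceptional event in Lemma S.3 contributes $O(\bar N^{-1})$ to the risk. For $p=\infty$, the sup norm bound suffices.

For $p<\infty$, split $|u|$ into dyadic levels. Values of order at most $\lambda t_\beta+\Lambda_2D_1^{-\alpha}$ contribute, up to logarithms,
$$t_\beta+\min(t_Q,D_1^{-\alpha})\lesssim t_\beta+(N+mn)^{-\frac{\alpha}{2\alpha+1}}+\min(t_0,t_1)\le\mathcal R_p(\nu).$$
Here we used $t_0\le D_0^{-\alpha}$ and $t_1\asymp\min(t_Q,D_0^{-\alpha})$.

There are $O(\lambda)$ other levels, all with $t_\beta\le t\lessapprox t_Q$. On this range $(Nt^2)^{-1}\lessapprox\varpi(t)$. So each level contributes, up to logarithms,
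$$t\min\{1,\omega(t)\}^{1/p}+t\,\varpi(t)^{1/p}.$$
The first term vanishes unless $t\lessapprox t_1$, so it is $\lessapprox\Psi_p(\nu)$. The second is a constant multiple of a power of $t$, so it is largest at an end of the range. We have
$$\varpi(t_\beta)=N^{-\frac{\alpha}{\beta(2\beta+1)}}\le1,\qquad\varpi(t_Q)=N^{-\frac1{2\alpha+1}}.$$
Thus the second term is $\lessapprox t_\beta+N^{-(\alpha+1/p)/(2\alpha+1)}$. Summing over the levels and the intervals $I$ proves the risk bounds.

In the fast version, $S$ is either a single cell or the set of all cells. That version therefore runs in polynomial time. $\square$

*Proof of the lower bound in Theorem 2.1.* For integers $k\le D$ and $\sigma\in\{\pm1\}^k$, let $f_\sigma=t\sum_{l\le k}\sigma_l\psi_l$. Suppose that neighboring indices give laws within total variation $1/2$. Assouad's lemma then gives an $L_1[0,k/D]$ risk of order at least $tk/D$. By Hölder's inequality, the $L_p$ risk is
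$$\gtrsim t\,(k/D)^{1/p}.\tag{S.10}$$

For the first term of (2.1), take $f=1+f_\sigma$ and $a_j=1/f$, with $D=k=\lceil N^{1/(2\beta+1)}\rceil$ and $t=cD^{-\beta}$. For small $c$, C1 and C2 hold. All sources equal one, and neighboring target laws have Kullback–Leibler divergence $O(c^2)$. Thus (S.10) applies.

For the other terms, take $f=f_\sigma$ and $t=cD^{-\alpha}$. Let the $a_j$ be independent uniform signs, and average the laws over them. Fix two neighboring indices, and condition on the design of one source. Let $u\in\mathbb R^n$ contain the values of the common bumps, and let $v$ contain those of the bump that differs. These vectors have disjoint supports.

Write $\mu_x=\frac12N(x,\mathrm{Id})+\frac12N(-x,\mathrm{Id})$. The two laws of the source are $\mu_{u+v}$ and $\mu_{u-v}$. By convexity, their squared Hellinger distance is at most $|v|^2$.

For a second bound, compare both with the law in which $u$ and $v$ receive independent signs. By the addition formula for $\cosh$, their densities with respect to this law are
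$$1\pm\tanh(u^\top y)\tanh(v^\top y).$$
Under this law the two factors are independent, and
$$\mathbb E\tanh^2(u^\top y)\le\min(1,|u|^2+|u|^4)\le2|u|^2,$$
with the same bound for $v$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, the squared Hellinger distance is also at most $8|u|^2|v|^2$.

The supports are disjoint, so only distinct design points contribute to this product. Hence $\mathbb E|u|^2|v|^2\le n^2t^4(k-1)/D^2$. By subadditivity, the squared Hellinger distance between the full experiments is at most
$$\frac{Nt^2}D+\min\Big\{\frac{mnt^2}D,\ \frac{8mn^2t^4(k-1)}{D^2}\Big\}.$$
This is $O(c^2)$ in both of the following cases:

- $D=k=\lceil(N+mn)^{1/(2\alpha+1)}\rceil$;
- $D\ge N^{1/(2\alpha+1)}$ and $k=\min(D,k_D)$.

By (S.10), the first case gives the third term of (2.1). In the second case, the smallest $D$ and the bound $k\ge1$ give the second term. Finally, $k/D\ge\min\{1,(t_0D^\alpha)^q\}$. Taking $D=\lceil\tau^{-1/\alpha}\rceil$ and maximizing over $\tau\le t_1$ gives $\Psi_p(q)$. $\square$

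*Proof of Corollary 2.2.* For $p=2$, the second term of (2.1) is $N^{-1/2}\le t_\beta$, and $\Psi_2(q)\asymp\min(t_0,t_Q)$. If $mn^2\lesssim N^{(4\alpha+1)/(2\alpha+1)}$, then $t_0\gtrsim t_1\asymp t_Q$, so $\Psi_p(q)\asymp t_Q$ for every $p$. $\square$

## S.4 Proofs of the computational results

*Proof of Theorem 3.2.* Constants may now also depend on $p$, $\epsilon$ and the exponents of $m$ and $n$. Bounds on random quantities hold with probability tending to one. Suppose that an estimator as in the theorem exists. We construct a test that contradicts PC.

*Step 1: parameters.* Theorem 2.1 gives $\mathcal R_p(q)\lesssim N^{-\epsilon}\mathcal R_p(q/2)$. This forces $q/2<p<\infty$, $t_0/t_1\to0$ and
$$\mathcal R_p(q/2)\asymp t_1\rho^{1/p},\qquad\text{where }\rho=(t_0/t_1)^{q/2}\to0.$$
Put
$$D=\lceil t_1^{-1/\alpha}\rceil,\qquad\kappa=N^{-\epsilon/2},\qquad t=\kappa t_1,\qquad\mu^2=\frac{\kappa}{\rho\sqrt{mD}}.$$
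The hypothesis of the theorem gives $D\lesssim n$. Direct substitution gives
$$\rho\asymp\frac{D^{2\alpha+1/2}}{n\sqrt m}\gtrsim D^{-1/2},\qquad\frac{nt^2}D\asymp\kappa\mu^2,\qquad t^2\Big(1+\frac ND\Big)\lesssim\kappa^2.\tag{S.11}$$

Let $a\in\{\pm1\}^m$ be uniform. Independently, let $\theta\in\{0,1\}^D$ have independent Bernoulli$(\rho)$ coordinates. Consider the observations
$$\mathbf y=\sqrt\kappa\,\theta+z,\qquad\mathbf Y=\mu\,a\theta^\top+Z.\tag{S.12}$$
Here and below, each $z$ or $Z$ is a fresh standard Gaussian array.

*Step 2: the estimator recovers $\theta$ from (S.12).* For large $N$, the model with $f=t\sum_l\theta_l\psi_l$ and sources $a_jf$ belongs to $\mathcal F$. To simulate its data, first draw all the covariates.

For source $j$ and cell $l$, let $h$ be the vector of values of $t\psi_l$ at the design points in that cell. All cell counts are $\lessapprox n/D$, so $|h|\le\mu$ by (S.11). The vector
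$$h\mathbf Y_{jl}/\mu+N(0,\mathrm{Id}-hh^\top/\mu^2)$$
then has the required law $N(a_j\theta_lh,\mathrm{Id})$. The target responses are generated from $\mathbf y$ in the same way, using the last bound in (S.11).

Run the estimator. Put $\hat\theta_l=1$ if $\hat f>t/2$ at a uniform random point of the middle third of cell $l$, and $\hat\theta_l=0$ otherwise. Given $\hat f$ and $\theta$, the expected number of errors is at most $3D(2\|\hat f-f\|_p/t)^p$. The risk is $O(\kappa t\rho^{1/p})$, so
$$|\hat\theta-\theta|^2=o_P(\rho D).\tag{S.13}$$

*Step 3: removing the predictable part of $a\theta^\top$.* Fix an integer $R$ with $D\kappa^{2R}\le1/N$ for large $N$, and put $\bar\mu=\mu\sqrt{2R+1}$. Start with $\bar a_0=0$, $\bar\theta_0=0$ and the observation $\mathbf y$. For $i=1,\dots,R$, define in turn
$$
\begin{aligned}
\bar\theta_i&=\mathbb E[\theta\mid\text{observations so far}], & U_i&=\bar\mu(a-\bar a_{i-1})(\bar\theta_i-\bar\theta_{i-1})^\top+Z_i,\\
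\bar a_i&=\mathbb E[a\mid\text{observations so far}], & U_i'&=\bar\mu(\bar a_i-\bar a_{i-1})(\theta-\bar\theta_i)^\top+Z_i',
\end{aligned}
$$
where each $U_i$ and $U_i'$ is observed as soon as it is defined. Finally, put
$$U_*=\bar\mu(a-\bar a_R)(\theta-\bar\theta_R)^\top+Z_*.$$
The signals in these $2R+1$ matrices telescope to $\bar\mu a\theta^\top$. Thus $\mathbf y$ and
$$\mathbf Y=(2R+1)^{-1/2}\Big(\sum_{i\le R}(U_i+U_i')+U_*\Big)\tag{S.14}$$
have exactly the law (S.12).

Given the past, $U_i$ is equivalent to an observation $\sqrt{\gamma_i}\,a+z$, and $U_i'$ to an observation $\sqrt{\gamma_i'}\,\theta+z$, where
$$\gamma_i=\bar\mu^2|\bar\theta_i-\bar\theta_{i-1}|^2,\qquad\gamma_i'=\bar\mu^2|\bar a_i-\bar a_{i-1}|^2.$$
So the posterior of $(a,\theta)$ remains a product over all coordinates, and it can be computed in polynomial time.

An observation of strength $\gamma$ changes each posterior log-odds by $O(\gamma+\sqrt{\gamma\lambda})$. The posterior mean of a sign is bounded, so it changes by $\lessapprox\sqrt\gamma$ whatever the size of $\gamma$. If $\gamma$ is at most a negative power of $N$, a Bernoulli mean equal to $\rho(1+o(1))$ keeps that form and changes by $\lessapprox\rho\sqrt\gamma$. In particular, every coordinate of $\bar\theta_1$ is $\rho(1+o(1))$, and inductively
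$$
\gamma_i'\lessapprox m\mu^4|\bar\theta_i-\bar\theta_{i-1}|^2=\kappa^2\,\frac{|\bar\theta_i-\bar\theta_{i-1}|^2}{\rho^2D},\qquad|\bar\theta_{i+1}-\bar\theta_i|^2\lessapprox\rho^2D\,\gamma_i'.
$$
Hence $\gamma_i'\lessapprox\kappa^{2i}$, and every coordinate of $\bar\theta_R$ is $\rho(1+o(1))$.

The signal in $U_R'$ has squared Frobenius norm at most $D\gamma_R'=o(1)$. We may therefore replace $U_R'$ by pure noise, changing the joint law of all variables by $o(1)$ in total variation.

Let $\mathcal T=(\mathbf y,U_1,U_1',\dots,U_R)$. It remains to generate $U_*$ for a pair $(a,\theta)$ drawn from the posterior given $\mathcal T$. This posterior has mean $(\bar a_R,\bar\theta_R)$.

*Step 4: obtaining $U_*$ from the planted matrix.* Fix $0<\delta<\epsilon/4$ with $N^\delta\le D^{1/4}$. Take $N=K^{s_0}$ for an integer $s_0>2/\delta$. Let $s_1,s_2$ be the least positive integers with $K^{s_1}\gtrsim\sqrt m$ and $K^{s_2}\gtrsim\sqrt D$. Put $\zeta=1/(s_1+s_2)$. The parameters of PC then satisfy
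$$B_1+\lceil m/K_1\rceil\lesssim N^\delta\sqrt m,\qquad B_2+\lceil D/K_2\rceil\lesssim N^\delta\sqrt D.$$

Let $\varphi$ be the standard normal density. In the input matrix, replace each one by a draw from $N(1/\lambda,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-1/\lambda))_+$. The omitted negative part lies in $\{x>\lambda\log2\}$, so a fair bit is mapped to within $e^{-c\lambda^2}$ of $N(0,1)$ in total variation.

Add and subtract one independent Gaussian matrix, and divide by $\sqrt2$. Up to total variation $o(1)$, this gives two matrices $\Gamma$ and $\Gamma'$ with the following laws. Under the null, they are independent standard Gaussian matrices. Under the alternative, given the planted rows $S$ and columns $S'$, they are independent copies of
$$\mu_11_S1_{S'}^\top+Z,\qquad\mu_1=1/(\sqrt2\lambda).$$

Generate $\mathcal T$ from an auxiliary draw of $(a,\theta)$, and discard that draw. Split the $m$ sources as evenly as possible into $K_1$ groups, one for each row block.

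Construct $A\in\mathbb R^{m\times K_1B_1}$ with independent columns, given $\mathcal T$. Each column is supported on the group of its block. On that group, it is a posterior draw of $a-\bar a_R$. Construct $\Theta\in\mathbb R^{D\times K_2B_2}$ in the same way from $\theta-\bar\theta_R$.

Both matrices are block diagonal, with independent centered bounded entries. The variances are at most $1$ in $A$ and $O(\rho)$ in $\Theta$. The matrix Bernstein inequality and $\rho\sqrt D\gtrsim1$ give
$$\|A\|^2\lessapprox N^\delta\sqrt m,\qquad\|\Theta\|^2\lessapprox N^\delta\rho\sqrt D.\tag{S.15}$$
The linear map $\Gamma\mapsto(\bar\mu/\mu_1)A\Gamma\Theta^\top$ therefore has squared norm $\lessapprox\kappa N^{2\delta}$, which is eventually below one. If its norm exceeds one, the test declares the null. Otherwise, apply the map and add independent Gaussian noise to restore the identity covariance. Use the result as $U_*$.

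Under the alternative, define
$$a=\bar a_R+A1_S,\qquad\theta=\bar\theta_R+\Theta1_{S'}.$$
Each block contains exactly one planted index, and the posterior is a product. So $(a,\theta)$ is an exact posterior draw given $\mathcal T$. Given $(\mathcal T,A,\Theta,S,S')$, the simulated $U_*$ has mean $\bar\mu(a-\bar a_R)(\theta-\bar\theta_R)^\top$ and identity covariance. Thus (S.14) produces (S.12), jointly with $(a,\theta)$, up to total variation $o(1)$.

*Step 5: the test.* Apply Step 2 to obtain $\hat\theta$, and put $x=\Theta^\top\hat\theta$. Declare the alternative if $|\Gamma'x|_\infty>\lambda|x|$.

Under the null, $x$ is independent of $\Gamma'$. The error probability is at most $2K_1B_1e^{-\lambda^2/2}+o(1)=o(1)$.

Under the alternative, $|\theta|^2=(1+o_P(1))\rho D$ and $|\bar\theta_R|_\infty=o(1)$. By (S.13) and (S.15),
$$1_{S'}^\top x=(\theta-\bar\theta_R)^\top\hat\theta=(1+o_P(1))\rho D,\qquad|x|^2\lessapprox N^\delta\rho^2D^{3/2}.$$
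Given $(x,S,S')$, each coordinate of $\Gamma'x/|x|$ indexed by $S$ is therefore Gaussian with variance one and mean $\gtrapprox D^{1/4}N^{-\delta/2}\ge D^{1/8}$. It exceeds $\lambda$ with probability tending to one. The test runs in polynomial time, which contradicts PC. $\square$

*Proof of Corollary 3.3.* If $p\le q/2$ or $p=\infty$, then $\mathcal R_p(q/2)=\mathcal R_p(q)$. Theorems 2.1 and 3.1 exclude a gap.

Now let $q/2<p<\infty$. Choose powers of $N$ with $m\asymp n^2$ and $t_0\asymp N^{-\delta}t_Q$, where $\delta>0$ is small. Then
$$n^{2\alpha+1}\gtrsim N,\qquad mn\gtrsim N^{5/4},\qquad n\sqrt m\lesssim N.$$
Thus Theorem 3.2 applies and $t_1\asymp t_Q$. The first three terms of (2.1) are $O(N^{-c}t_Q)$, with $c>0$ independent of $\delta$. For $\delta<c$,
$$\mathcal R_p(\nu)\asymp t_QN^{-\delta\min(1,\nu/p)}.$$
The exponents for $\nu=q$ and $\nu=q/2$ differ. $\square$
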